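# Minimax Rates and a Phase Transition for One-Shot Distributed Regression with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When regression data are spread over many machines, the cheapest way to fit a model is for each machine to send one short message. Averaging local least-squares estimates does this at the centralized rate when each machine has comfortably more samples than covariates. What one round can achieve with smaller local samples has remained open. We study this question in the Gaussian linear model with $d$ covariates, $k$ machines, $m$ samples per machine and $b\ge 2d$ bits per message. Our first result is that, when the design covariance is well conditioned but unknown and $m\le d^{1-\delta}$, the minimax squared error is of order
$$\min\Big\{1,\ \frac{d}{km}+\frac{d^2}{kb}\Big\}.$$
The communication term is $m$ times larger than in earlier lower bounds. Matching the centralized estimator therefore takes order $md$ bits per machine, as many as the quantized raw data, while order $d$ bits suffice if the covariance is known. Our second result is a phase transition. The lower bound persists, up to a factor $d^{\epsilon}$, for all $m\le c_\epsilon d$, yet $d$ bits are enough at $m=2d+4$. The proof hides part of the regression vector at the end of a chain of latent factors, and bounds the information in a message through an entropy inequality on the rotation group.

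## 1 Introduction

Distributed estimation deals with data that sit on many machines and are too costly to pool. Its simplest form is the one-shot protocol, in which every machine compresses its data into a single message and a server combines the messages. Such protocols need no synchronization, and they have been analyzed extensively for linear regression and related problems [12, 13, 18, 21, 25].

The standard method averages local estimates, and it relies on each machine being able to compute a nearly unbiased estimate by itself. This is often impossible. A device that holds a few hundred examples cannot fit a linear model with ten thousand features, even if all devices together hold ample data.

It has not been known whether this is a limitation of averaging or of one-shot communication. Existing lower bounds allow a protocol that sends about one bit per covariate and matches the centralized estimator at every local sample size. We show that no such protocol exists, and we determine what can be achieved instead.

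### 1.1 Preliminaries

Machine $i\in\{1,\dots,k\}$ holds $D_i=(X_i,y_i)$, where $X_i\in\mathbb R^{m\times d}$ has independent $N(0,\Sigma)$ rows and
$$y_i=X_i\beta+\varepsilon_i .$$
The data sets are independent. In a *one-shot protocol*, machine $i$ sends a message $Z_i\in\{0,1\}^b$ that is an arbitrary measurable function of $D_i$ and of public randomness. The server computes $\widehat\beta$ from the messages and the public randomness. Private randomness can be regarded as part of the public randomness. The minimax risk is
$$R(k,m,b)=\inf_{\text{protocols}}\ \sup_{\beta,\Sigma}\ \mathbb E\|\widehat\beta-\beta\|^2 ,$$
with the supremum over the well-conditioned class of Section 2.2. With all data in one place the rate is $\min\{1,d/(km)\}$, which we call the centralized rate.

### 1.2 Related work

Zhang, Duchi and Wainwright [25] showed that averaging attains the centralized rate when local samples are large enough. Rosenblatt and Nadler [21] and Dobriban and Sheng [13] computed its efficiency when $m>d$ grows in proportion to $d$. Averaging has also been studied for ridge regression [12] and the debiased Lasso [18]. Shamir, Srebro and Zhang [22] gave a problem on which averaging fails. These results concern particular estimators.

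Lower bounds for arbitrary protocols were developed by Duchi, Jordan, Wainwright and Zhang [14], Braverman et al. [8], Barnes, Han and Özgür [5], and Acharya et al. [1]. For regression, this line of work gives a communication term of order $d^2/(kmb)$ in our normalization, which is below the centralized rate once $b\ge d$. Its hard instances have a known design distribution, so by Theorem 1 they cannot show any loss when $b\ge2d$ and $m\le d$. To our knowledge no stronger bound was available for our model.

The value of interaction has been established in other settings. Arjevani and Shamir [3] proved that one round can require order $d^2$ bits for quadratic objectives that are chosen adversarially, rather than sampled from a common distribution. Dagan and Feldman [10] and Acharya et al. [2] separated interactive from one-shot protocols for margin-based learning and structured mean estimation, with one sample per user. Under local privacy, again with one sample per user, Zhu et al. [26] conjectured that an unknown covariance makes one-shot sparse regression harder. Auddy, Cai and Chakraborty [4] treat private regression with the features split between two servers. The difficulty specific to our setting is that a machine with many samples learns something about $\beta$ and can tailor its message to it.

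Our lower bound uses several known devices. It varies $\Sigma$ and $\beta$ together, so that the affected covariates stay uncorrelated with the response and only pairs of covariates are informative. Wang, Wang, Balakrishnan and Singh [24] used this device to separate known from unknown covariance in regression with missing covariates. Tridiagonal chains are standard in optimization lower bounds [3, 19]. The combination of Fisher information with the van Trees inequality [16] follows [5], and the entropy inequality is a form of those in [6, 9]. The new steps are Lemmas 6 and 7, which bound the information in a message by the sender's knowledge of a latent vector and then show that this knowledge is negligible.

### 1.3 Outline

Section 2 describes an estimator and bounds its risk for known and unknown covariance (Theorem 1). It then gives the lower bound (Theorem 2) and the resulting minimax rate (Corollary 1). Section 3 describes the transition as $m$ approaches $d$ (Theorem 3). Section 4 lists open questions. Section 5 contains the main arguments, and the Appendix proves the lemmas.

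### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences, and $c_0$ is a fixed, sufficiently small universal constant. A *frame* is a matrix with orthonormal columns. For a unit vector $u$, let $\Pi_u=I-uu^\top$. For $m<d$ define
$$L=\frac{\log d}{\log(d/m)}\ \ge 1,\qquad\text{so that } (m/d)^L=1/d .$$
If $m\le d^{1-\delta}$ then $L\le1/\delta$.

## 2 Rate-optimal Estimation

### 2.1 The corrected local gradient estimator

We use an unbiased one-bit quantizer. Given $z\in\mathbb R$ and a public standard Cauchy variable $\tau$, the machine sends $\mathbf 1\{z>\tau\}$ and the server forms
$$Q(z)=\pi(1+\tau^2)\big(\mathbf 1\{z>\tau\}-\mathbf 1\{0>\tau\}\big).$$
On vectors, $Q$ acts coordinatewise with independent thresholds. As in [23], we may first apply a public uniformly random orthogonal matrix $O$. For a scale $s>0$ this gives the $d$-bit quantizer
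$$Q_s(z)=\frac{s}{\sqrt d}\,O^\top Q\Big(\frac{\sqrt d}{s}\,Oz\Big).$$
Every use of a quantizer has fresh randomness.

Fix an integer $0\le t<m$. Put $m'=\lfloor m/(t+1)\rfloor$ and $s=(C_0(t+1)d/m)^{(t+1)/2}$, where $C_0$ is a large universal constant. The protocol has three parts.

1. Each of the first $\lceil k/2\rceil$ machines forms disjoint batches $(X^j,y^j)$, $j=0,\dots,t$, of size $m'$. From $\theta_0=0$ it computes
$$w_j=\frac{1}{m'}X^{j\top}(y^j-X^j\theta_j),\qquad \theta_{j+1}=\theta_j+\tfrac12w_j ,$$
and it sends $Q_s(\theta_t)$ and $Q_s(w_t)$. The server averages these to obtain $\widetilde\theta$ and $\widetilde w$.

2. Each remaining machine takes $\min\{m,\lfloor b/(2d)\rfloor\}$ of its covariate vectors $x$ and sends two independent quantizations $Q(x),Q'(x)$ of each. Call these vectors $x_1,\dots,x_n$.

3. From $\alpha_1=0$ the server iterates
$$\alpha_{j+1}=\operatorname{Proj}\Big(\alpha_j-\frac1j\big[Q(x_j)\langle Q'(x_j),\alpha_j\rangle-\widetilde w\big]\Big),$$
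projecting onto the ball of radius $\|\widetilde w\|$. It outputs $\widehat\beta=\widetilde\theta+\alpha_{n+1}$.

The third part approximately solves $\Sigma\alpha=\widetilde w$. If $\Sigma$ is known, the server outputs $\check\beta=\widetilde\theta+\Sigma^{-1}\widetilde w$ instead.

### 2.2 Assumptions

The supremum in $R(k,m,b)$ is over the models that satisfy the following.

- **(A1)** *Well-conditioned design:* $I\preceq\Sigma\preceq2I$.
- **(A2)** *Gaussian noise:* $\varepsilon_i\sim N(0,I_m)$, independently of $X_i$.
- **(A3)** *Bounded signal:* $\|\beta\|\le1$.

The lower bounds extend to any larger class. By (A1), all results also hold for the excess prediction risk, up to a factor of two.

### 2.3 Upper bounds and minimax lower bounds

**Theorem 1.** *Assume (A1)–(A3), $k\ge2$, $m\le d$ and $b\ge2d$.*

- ***Known covariance.*** *With $t=0$,*
$$\mathbb E\|\check\beta-\beta\|^2\le \frac{Cd}{km}.$$
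- ***Unknown covariance.*** *For every $0\le t<m$,*
$$\mathbb E\|\widehat\beta-\beta\|^2\le\frac1k\Big(\frac{C(t+1)d}{m}\Big)^{t+1}+C\,4^{-t}\min\Big\{1,\frac{d^2}{kb}\Big\}.$$

**Remarks.**

1. With $t=0$ the second bound is at most $C\{d/(km)+d^2/(kb)\}$. The last term is the error that comes from seeing only about $kb/d$ covariate vectors.
2. Each local step shrinks that term by a constant factor, but multiplies the variance by at least order $d/m$. A similar trade-off governs the polynomial estimators of Kong and Valiant [17].
3. Interaction also removes that term. Suppose the machines speak in turn, and each sends a $d$-bit quantized gradient at the server's current iterate in the unit ball. Then Lemmas 1 and 2 and inequality (1) below give risk $Cd/(km)$.

Our main result shows that no one-shot protocol avoids the term $d^2/(kb)$.

**Theorem 2.** *If $m\le c_0d$, then for all $k,b\ge1$,*
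$$R(k,m,b)\ \ge\ \max\Big\{e^{-CL}\min\Big\{1,\frac{d^2}{kb}\Big\},\ \ c\min\Big\{1,\frac{d}{km}\Big\}\Big\}.$$

Combining this with Theorem 1 at $t=0$, and with the estimator $\widehat\beta=0$, gives the minimax rate.

**Corollary 1.** *Let $0<\delta\le1$, $k\ge2$, $b\ge2d$ and $m\le\min\{d^{1-\delta},c_0d\}$. Then*
$$e^{-C/\delta}\min\Big\{1,\frac d{km}+\frac{d^2}{kb}\Big\}\ \le\ R(k,m,b)\ \le\ C\min\Big\{1,\frac d{km}+\frac{d^2}{kb}\Big\}.$$

**Remarks.**

1. Up to constants depending on $\delta$, a machine with $m$ samples and $b$ bits is worth $\min\{m,b/d\}$ samples. With $b=O(d)$, it could discard all but one of its samples without changing the rate.
2. Once $km/d$ is large, the centralized rate is attainable if and only if $b$ is at least of order $md$.
3. The proof of Theorem 2 uses only the total message length. Messages may have different fixed lengths, with $kb$ replaced by their sum.

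## 3 A phase transition in the local sample size

The factor $e^{-CL}$ in Theorem 2 becomes small as $m$ approaches $d$. The next result shows that this dependence on $L$ is real, and that the obstruction ends at $m\asymp d$.

**Theorem 3.** *Let $k\ge d\ge2$.*

*(a) If $m\le c_0d/\log d$, then*
$$e^{-CL}\,\frac dk\ \le\ R(k,m,2d)\ \le\ Ce^{-cL}\,\frac dk .$$

*(b) For every $\epsilon>0$ there is $c_\epsilon>0$ such that, for all $b\ge d$,*
$$R(k,m,b)\ge\frac{d^{2-\epsilon}}{kb}\quad\text{if } m\le c_\epsilon d,\qquad\qquad R(k,m,b)\le\frac Ck\quad\text{if } m\ge2d+4 .$$

**Remarks.**

1. At $m=\lfloor c_\epsilon d\rfloor$ the centralized rate requires at least order $d^{2-\epsilon}$ bits per machine. At $m=2d+4$ it requires only $d$ bits. A constant-factor change in the local sample size thus changes the communication cost by a factor of nearly $d$.
2. The upper bound in (b) is attained by averaging least-squares estimates. The need for order $d$ local samples, familiar from the analysis of averaging, is therefore shared by all one-shot protocols with short messages.

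## 4 Discussion

With an unknown design covariance and $m\le d^{1-\delta}$, a one-shot protocol gains at most a constant factor over forwarding raw samples. Knowledge of the covariance, interaction, or about $2d$ samples per machine each removes this limitation.

Three questions remain. We locate the transition only up to a constant factor, and we conjecture that a polynomial gap persists whenever $m/d$ stays below one. Theorem 2 holds for $b<2d$, but we do not claim that it is tight there. Finally, our argument uses the conditional independence of the messages, so it does not cover two or more rounds.

## 5 Proofs

The lemmas stated in this section are proved in the Appendix, which also lists three standard facts (F1)–(F3).

### 5.1 Proof of Theorem 1

**Lemma 1.** *(i) If $z$ is independent of the quantizer and $\mathbb E\|z\|^4\le s^4$, then $\mathbb E[Q_s(z)\mid z]=z$ and $\mathbb E\|Q_s(z)\|^2\le Cs^2$.*

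*(ii) If $x\sim N(0,\Sigma)$ with $\Sigma\preceq 2I$ and $\alpha$ is fixed, then $W=Q(x)\langle Q'(x),\alpha\rangle$ satisfies $\mathbb EW=\Sigma\alpha$ and $\mathbb E\|W\|^2\le Cd\|\alpha\|^2$.*

The second lemma is the usual bound for strongly convex stochastic gradient descent (see [20]).

**Lemma 2.** *Let $\alpha_{j+1}=\operatorname{Proj}(\alpha_j-W_j/j)$, with projection onto a compact convex set containing $\alpha^*$. Suppose that $W_j$ has conditional mean $\Sigma(\alpha_j-\alpha^*)$ given the past, that $\Sigma\succeq I$, and that $\mathbb E\|W_j\|^2\le A$. Then $\mathbb E\|\alpha_{n+1}-\alpha^*\|^2\le A/n$.*

Given $\theta_j$, the entries of $y^j-X^j\theta_j$ are independent centered Gaussians with variance at most $C(1+\|\theta_j\|)^2$. Also $\mathbb E\|X^j\|^8\le Cd^4$ by (F2). The Cauchy–Schwarz inequality gives
$$\mathbb E\big[\|w_j\|^4\mid\theta_j\big]^{1/4}\le C\sqrt{d/m'}\,(1+\|\theta_j\|).\tag{1}$$
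Each step therefore multiplies the $L^4$ norm of $1+\|\theta_j\|$ by at most $1+C\sqrt{d/m'}$. Since $m'\ge m/(2t+2)$, both $\mathbb E\|\theta_t\|^4$ and $\mathbb E\|w_t\|^4$ are at most $s^4$ when $C_0$ is large. By Lemma 1(i) and independence across machines,
$$\mathbb E\|\widetilde\theta-\mathbb E\theta_t\|^2+\mathbb E\|\widetilde w-\mathbb Ew_t\|^2\le Cs^2/k.\tag{2}$$

Next, $\mathbb E[w_j\mid\theta_j]=\Sigma(\beta-\theta_j)$. Hence $\beta-\mathbb E\theta_t=(I-\Sigma/2)^t\beta$, and
$$\beta=\mathbb E\theta_t+\Sigma^{-1}\mathbb Ew_t,\qquad\|\mathbb Ew_t\|\le2^{1-t}.$$
With (2) this gives $\mathbb E\|\check\beta-\beta\|^2\le Cs^2/k$. Taking $t=0$ proves the first claim.

For the second claim, condition on $\widetilde w$, which is independent of the messages in the second part of the protocol. The vector $\alpha^*=\Sigma^{-1}\widetilde w$ lies in the ball of radius $\|\widetilde w\|$. By Lemma 1(ii), Lemma 2 applies with $A=Cd\|\widetilde w\|^2$. Using also the diameter of the ball,
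$$\mathbb E\|\widehat\beta-\check\beta\|^2\le C\,\mathbb E\|\widetilde w\|^2\min\{1,d/n\}\le C\big(4^{-t}+s^2/k\big)\min\{1,d/n\}.$$
Finally, $n\ge(k/3)\min\{m,b/(4d)\}$, so $d/n\le3d/(km)+12d^2/(kb)$. Since $d/m\le s^2$, the claim follows. ∎

### 5.2 Proof of Theorem 2

We bound Bayes risks, so we may fix the public randomness and assume that the protocol is deterministic. Put
$$p=\lfloor d/2\rfloor,\qquad r=2\lceil2L\rceil+2 .$$
Because $d\ge m/c_0\ge1/c_0$, we have $r\le8L\le8\log d\le\sqrt d$.

**The hard models.** Let $V'=[v_1,\dots,v_{r-1}]$ be a $p\times(r-1)$ frame and let $u=v_r$ be a unit vector in $\mathbb R^p$. Under the prior, $V'$ and $u$ are independent and uniform. They are shared by all machines.

Given these parameters, the data $D$ of one machine are generated as follows. Draw independent $\xi_0,\dots,\xi_r\sim N(0,I_m)$ and set $h_j=(\xi_{j-1}+\xi_j)/2$ for $1\le j\le r$. The design consists of two $m\times p$ blocks, and the response is a multiple of $\xi_0$:
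$$X'=\sum_{j<r}h_jv_j^\top+G',\qquad X''=h_ru^\top+G'',\qquad y=\xi_0/\sigma_0 .\tag{3}$$
Here $G'$ and $G''$ are independent standard Gaussian matrices, and $\sigma_0$ is a constant chosen below. If $d$ is odd, we append an independent standard Gaussian column.

To verify (A1)–(A3), let $\Gamma$ be the $r\times r$ tridiagonal matrix with diagonal entries $1/2$ and off-diagonal entries $1/4$. Then $0\preceq\Gamma\preceq I$. Let $K=I+\Gamma$, and let $F$ be the $d\times r$ frame obtained by padding $v_1,\dots,v_r$ with zeros outside their blocks. The rows of (3) are independent and Gaussian, with
$$\Sigma=I+F\Gamma F^\top .$$
The covariance between a row of the design and the corresponding entry of $\xi_0$ is $Fe_1/2$. Regressing that entry on the row leaves residual variance
$$\sigma_0^2:=1-(K^{-1})_{11}/4\in[3/4,1],$$
which does not depend on $(V',u)$. So (3) is a linear model with unit noise variance, $I\preceq\Sigma\preceq2I$, and
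$$\beta=\frac{FK^{-1}e_1}{2\sigma_0},\qquad\|\beta\|\le1 .$$

The second block of $\beta$ is $\kappa u$, where $\kappa=(K^{-1})_{r1}/(2\sigma_0)$. The cofactor formula gives $|(K^{-1})_{r1}|=4^{1-r}/\det K$, and Hadamard's inequality gives $\det K\le(3/2)^r$. Hence
$$|\kappa|\ge2\cdot6^{-r}.\tag{4}$$
Estimating $\beta$ thus requires estimating $u$, although $X''$ is independent of $y$.

**Reduction to Fisher information.** For one machine with message $Z$, let $\ell_z(V',u)=\mathbb P(Z=z\mid V',u)$. The data laws are mutually absolutely continuous, so after discarding impossible messages each $\ell_z$ is smooth and positive. Define
$$J=\mathbb E\big\|\Pi_u\nabla_u\log\ell_Z(V',u)\big\|^2,$$
where the expectation includes the prior. We use a van Trees inequality on the sphere.

**Lemma 3.** *Let $u$ be uniform on the unit sphere of $\mathbb R^p$ and independent of $V'$. Suppose that, given $(V',u)$, the messages are independent and have smooth positive likelihoods, with informations $J_1,\dots,J_k$ defined as above. Then every estimator $\widehat u$ based on the messages satisfies*
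$$\mathbb E\|\widehat u-u\|^2\ge\frac14\min\Big\{1,\frac{(p-1)^2}{\sum_iJ_i}\Big\}.$$

**The information in one message.** If $h_r$ were observed, the vector $X''^\top h_r$ would be sufficient for $u$. A message of $b$ bits can describe $X''^\top a$ for only about $b/p$ of the $m$ possible directions $a$. Its value therefore depends on how well the machine can guess $h_r$. Two tools make this precise.

For $T\in\mathbb R^{p\times q}$, let $\mu_T$ be the law on $p\times q$ frames with density $\exp(\langle T,V\rangle-\psi(T))$ relative to the uniform law. Here $\psi(T)$ is the log normalizing constant.

**Lemma 4.** *Let $p>3q+1$ and $V\sim\mu_T$.*

*(i) $\operatorname{Var}\langle B,V\rangle\le\|B\|_F^2/(p-3q-1)$ for all $B$. Equivalently, $\nabla^2\psi\preceq I/(p-3q-1)$.*

*(ii) $(p-1)\,\mathbb EV=T-\mathbb E[VT^\top V]$.*

*(iii) If $q=1$, every law $\nu$ on the sphere satisfies $\|\mathbb E_\nu V-\mathbb E_{\mu_T}V\|^2\le\frac{2}{p-4}\mathrm{KL}(\nu\|\mu_T)$.*

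**Lemma 5.** *Let $O$ be uniform on $SO(p)$, and let $Z$ be a function of $O$ with at most $2^b$ values. For fixed $a\in\mathbb R^p$, let $\iota(a)$ be the mutual information between $Z$ and $O^\top a$. Then every random vector $a$ with finite second moments satisfies*
$$\mathbb E\big[\|a\|^2\iota(a)\big]\le(2b\log2)\,\big\|\mathbb E\,aa^\top\big\|.$$

These tools yield the two central estimates. In both, $S''=X''X''^\top$, and conditional expectations given $D$ are taken under the prior.

**Lemma 6.** *For every $b$-bit message,*
$$J\le\frac{3b}{p-4}\ \mathbb E\Big[\|S''\|\cdot\big\|\mathbb E[h_rh_r^\top\mid D]\big\|\Big].$$

**Lemma 7.** *For $m\le c_0d$ and the above choice of $r$,*
$$\mathbb E\Big[\|S''\|\cdot\big\|\mathbb E[h_rh_r^\top\mid D]\big\|\Big]\le Cr^2d .$$

If the machine knew $h_r$, the left side in Lemma 7 would be of order $md$. The chain removes this factor of $m$.

**Conclusion.** Lemmas 6 and 7 give $J_i\le Cr^2b$ for every machine. Let $\widehat u$ be the second block of $\widehat\beta$ divided by $\kappa$. By Lemma 3, (4) and $r\le8L$,
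$$R(k,m,b)\ge36^{-r}\min\Big\{1,\frac{(p-1)^2}{Cr^2kb}\Big\}\ge e^{-CL}\min\Big\{1,\frac{d^2}{kb}\Big\}.$$

For the other bound in the theorem, take $\Sigma=I$ and let $\beta=u$ be uniform on the sphere of $\mathbb R^d$. The score of a message is the conditional expectation of the full-data score $X_i^\top\varepsilon_i$. Hence $J_i\le\mathbb E\|\Pi_uX_i^\top\varepsilon_i\|^2=m(d-1)$, and Lemma 3 gives $R(k,m,b)\ge\frac14\min\{1,(d-1)/(km)\}$. ∎

### 5.3 Proof of Theorem 3

*(a)* The lower bound follows from Theorem 2, since $k\ge d$. For the upper bound we apply Theorem 1. If $L<3$, take $t=0$.

If $L\ge3$, take $t+1=\lfloor L/3\rfloor$. This is allowed because $L\le\log d\le d^{2/3}\le m$. For small $c_0$ we have $C(t+1)\le C\log d\le d/m$. The first term in Theorem 1 is then at most
$$\frac1k\Big(\frac dm\Big)^{2L/3}=\frac dk\Big(\frac md\Big)^{L/3}\le e^{-L/3}\,\frac dk .$$
The second term is at most $C4^{-L/3}d/k$.

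*(b)* Take $c_\epsilon=\min\{c_0,e^{-C/\epsilon}\}$, with $C$ from Theorem 2. If $m\le c_\epsilon d$, then $CL\le\epsilon\log d$. Since $kb\ge d^2$, the lower bound follows.

If $m\ge2d+4$, the local least-squares estimate $\widehat\beta_i$ is unbiased. By the classical distribution of Hotelling's statistic, $\|\Sigma^{1/2}(\widehat\beta_i-\beta)\|^2$ is distributed as a ratio of independent $\chi^2_d$ and $\chi^2_{m-d+1}$ variables. Therefore
$$\mathbb E\|\widehat\beta_i-\beta\|^4\le\frac{d(d+2)}{(m-d-1)(m-d-3)}\le1,$$
and $\mathbb E\|\widehat\beta_i\|^4\le2^4$. By Lemma 1(i), the average of the $Q_2(\widehat\beta_i)$ has risk at most $C/k$. ∎

# Appendix

## A Standard facts

**(F1)** [7] If a density on $\mathbb R^n$ is $e^{-\lambda\|x\|^2/2}$ times a log-concave function, its covariance matrix is at most $I/\lambda$.

**(F2)** [11] Let $G$ be an $n_1\times n_2$ standard Gaussian matrix with $n_1\le n_2$, and let $x>0$. Each of the events
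$$s_{\max}(G)>\sqrt{n_2}+\sqrt{n_1}+x,\qquad s_{\min}(G)<\sqrt{n_2}-\sqrt{n_1}-x$$
has probability at most $e^{-x^2/2}$. In particular, $\mathbb E\|G\|^8\le Cn_2^4$.

**(F3)** [15, Chapter 7] Let $q\le n$ and $n+q\le p$. The top $n\times q$ block $A$ of a uniform $p\times q$ frame has density proportional to $\det(I-A^\top A)^{(p-n-q-1)/2}$ on $\{\|A\|<1\}$.

## B Proofs of the central estimates

### B.1 Proof of Lemma 6

Write $X=X''$, $h=h_r$ and $S=S''$. Let $\mathcal C$ be generated by $S$ and all of the machine's data outside $X$. Let $\mathcal A$ be generated by $\mathcal C$, $h$ and $V'$.

Given $h$, $V'$ and the data outside $X$, the pair $(X,u)$ has density proportional to
$$\exp\big(-\tfrac12\operatorname{tr}S+\langle X^\top h,u\rangle\big)\tag{5}$$
relative to Lebesgue measure times the uniform law. We draw two consequences.

*First*, after $u$ is integrated out, (5) depends on $X$ only through $S$. The law of $X$ given $\mathcal A$ is therefore invariant under right multiplication by $SO(p)$. Since $m<p$, we may write
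$$X=[\,S^{1/2}\ \ 0\,]\,O,\qquad O\text{ uniform on }SO(p)\text{ and independent of }\mathcal A.\tag{6}$$
In particular, $X$ and $h$ are independent given $\mathcal C$, so $\mathbb E[hh^\top\mid D]=\mathbb E[hh^\top\mid\mathcal C]$.

*Second*, put $\rho=\|X^\top h\|=(h^\top Sh)^{1/2}$, which is $\mathcal A$-measurable, and $U=X^\top h/\rho$. By (5), the law of $u$ given $(\mathcal A,X)$ is $\mu_{\rho U}$. Hence $Z$ and $u$ are independent given $(\mathcal A,U)$. By (6), $U$ is uniform given $\mathcal A$. Bayes' rule then shows that the law of $U$ given $(\mathcal A,u)$ is $\mu_{\rho u}$, whose mean is parallel to $u$.

Differentiating the Gaussian density of $X=hu^\top+G''$ in $u$ gives
$$\nabla_u\log\ell_Z=\mathbb E\big[X^\top h-\|h\|^2u\mid Z,V',u\big].$$
The projection $\Pi_u$ removes the second term. By Jensen's inequality and $\Pi_u\mathbb E[U\mid\mathcal A,u]=0$,
$$J\le\mathbb E\Big[\rho^2\,\big\|\mathbb E[U\mid Z,\mathcal A,u]-\mathbb E[U\mid\mathcal A,u]\big\|^2\Big].$$

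Let $I_{\mathcal A}$ denote mutual information computed under the conditional law given $\mathcal A$. Lemma 4(iii) yields
$$J\le\frac{2}{p-4}\,\mathbb E\big[\rho^2I_{\mathcal A}(Z;U\mid u)\big].$$
By the conditional independence of $Z$ and $u$,
$$I_{\mathcal A}(Z;U\mid u)\le I_{\mathcal A}(Z;U,u)=I_{\mathcal A}(Z;U).$$

Now condition on $\mathcal C$. By (6), $Z$ is a function of $O$, and $\rho U=O^\top a$ for $a=(S^{1/2}h,0)\in\mathbb R^p$. This vector has norm $\rho$ and is independent of $O$. Hence $I_{\mathcal A}(Z;U)=\iota(a)$, and Lemma 5 gives
$$\mathbb E\big[\rho^2I_{\mathcal A}(Z;U)\mid\mathcal C\big]\le(2b\log2)\,\|S\|\cdot\big\|\mathbb E[hh^\top\mid\mathcal C]\big\|.$$
Take expectations and use $4\log2<3$. ∎

### B.2 Proof of Lemma 7

Both blocks in (3) have the form $X=HV^\top+G$, where $V$ is a uniform frame with $q\le r$ columns. For the first block, $H=[h_1,\dots,h_{r-1}]$ and $V=V'$. For the second, $H=h_r$ and $V=u$. For either block, let $S=XX^\top$ and let $\Gamma_0$ be the corresponding principal submatrix of $\Gamma$. Bars denote conditional expectations given $D$.

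**Step 1: a typical event.** Write $S=(XV)(XV)^\top+X(I-VV^\top)X^\top$. Given $V$, the second term is a standard Wishart matrix with $p-q$ degrees of freedom. The matrix $XV$ has independent centered Gaussian rows with covariance at most $2I$. Apply (F2) with $x=\sqrt m$. With probability at least $1-3e^{-m/2}$, the eigenvalues of $S$ lie between
$$(\sqrt{p-q}-2\sqrt m)^2\qquad\text{and}\qquad(\sqrt{p-q}+2\sqrt m)^2+2(\sqrt q+2\sqrt m)^2 .$$
Recall that $q\le\sqrt d$. For $\eta=C\sqrt{m/d}$, the $D$-measurable event
$$\mathcal E=\Big\{\Big\|\frac{S}{p-1}-I\Big\|\le\eta\ \text{ for both blocks}\Big\}$$
therefore satisfies $\mathbb P(\mathcal E^c)\le6e^{-m/2}$.

For small $c_0$, we have $\|S\|\le\frac32(p-3r-1)$ on $\mathcal E$, and
$$\zeta:=\eta+\frac{2m}{p-1}\le\min\Big\{\frac12,\Big(\frac md\Big)^{1/4}\Big\}.\tag{7}$$

**Step 2: the posterior covariance.** Given $D$, the vector $\xi_0=\sigma_0y$ is known. The posterior density of $\xi=(\xi_1,\dots,\xi_r)$ and the two frames is proportional to
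$$\exp\Big\{-\frac12\|\xi\|^2+\sum_{\text{blocks}}\Big(\langle X^\top H,V\rangle-\frac12\|H\|_F^2\Big)\Big\}.\tag{8}$$
Integrating out the frames replaces $\langle X^\top H,V\rangle$ by $\psi(X^\top H)$.

On $\mathcal E$, Lemma 4(i) shows that $H\mapsto\psi(X^\top H)-\frac12\|H\|_F^2$ has Hessian at most $I/2$. The affine map $\xi\mapsto(h_1,\dots,h_r)$ is 1-Lipschitz. So the log posterior density of $\xi$ has Hessian at most $-I/2$, and (F1) gives $\operatorname{Cov}(\xi\mid D)\preceq2I$. Hence
$$\operatorname{Cov}(h_r\mid D)\preceq I\quad\text{on }\mathcal E.\tag{9}$$

**Step 3: two identities for the posterior means.** For $1\le j\le r$, let $g_j=X\bar v_j-\bar h_j$, where $X$ is the block containing $v_j$. Put $g_{r+1}=0$ and $M_j=\max_{i\ge j}\|g_i\|$. Since $g_j=\mathbb E[Gv_j\mid D]$ and $Gv_j\sim N(0,I_m)$, Jensen's inequality gives
$$\mathbb EM_1^2\le rm.\tag{10}$$

The gradient in $\xi_j$ of the exponent in (8) has posterior mean zero. This says that $\bar\xi_j=(g_j+g_{j+1})/2$ for $1\le j\le r$. Therefore
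$$\bar h_j=\tfrac14(g_{j-1}+2g_j+g_{j+1})\quad\text{and}\quad\|\bar h_j\|\le M_{j-1}\qquad(2\le j\le r).\tag{11}$$

Given $(D,\xi)$, the frame $V$ has law $\mu_{X^\top H}$. Lemma 4(ii) gives
$$(p-1)\bar V=X^\top\bar H-\mathbb E[VH^\top XV\mid D].$$
Write $H^\top XV=m\Gamma_0+N$. Since $XV=H+GV$, each entry of $N$ is, unconditionally, a sum of $m$ independent centered terms of variance at most one. Thus $\mathbb E\|N\|_F^2\le q^2m$.

Multiply the last display by $X/(p-1)$ and subtract $\bar H$. The matrix $g=X\bar V-\bar H$, whose columns are the $g_j$ of this block, satisfies
$$g=\Big(\frac{S}{p-1}-I\Big)\bar H-\frac{m}{p-1}(g+\bar H)\Gamma_0-\frac{X\,\mathbb E[VN\mid D]}{p-1}.\tag{12}$$

**Step 4: decay along the chain.** On $\mathcal E$, each column of the last term in (12) has norm at most
$$\nu:=\sqrt{\frac2{p-1}}\ \sum_{\text{blocks}}\mathbb E\big[\|N\|_F\mid D\big],\qquad\text{and}\qquad\mathbb E\nu^2\le\frac{4r^2m}{p-1}\le r^2 .$$
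The column of $\Gamma_0$ indexed by $j$ is nonnegative, sums to at most one, and is supported on the indices $j-1,j,j+1$. So on $\mathcal E$, (11) and (12) give $\|g_j\|\le\zeta M_{j-2}+\nu$ for $j\ge3$. As $M_j$ is nonincreasing in $j$,
$$M_j\le\zeta M_{j-2}+\nu\qquad(3\le j\le r).$$

Since $r-1=2\lceil2L\rceil+1$, iteration gives
$$\|\bar h_r\|\le M_{r-1}\le\zeta^{\lceil2L\rceil}M_1+2\nu .$$
By (7), $\zeta^{2\lceil2L\rceil}\le(m/d)^L=1/d$. Combining this with (9) and (10),
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\big\|\mathbb E[h_rh_r^\top\mid D]\big\|\Big]\le1+\frac{2rm}d+8r^2\le Cr^2 .$$
Since $\|S''\|\le d$ on $\mathcal E$, this event contributes at most $Cr^2d$.

**Step 5: the remaining event.** We always have $\|\mathbb E[h_rh_r^\top\mid D]\|\le\mathbb E[\|h_r\|^2\mid D]$. By Hölder's inequality and (F2), the contribution of $\mathcal E^c$ is at most
$$\mathbb P(\mathcal E^c)^{1/2}\,\big(\mathbb E\|S''\|^4\big)^{1/4}\big(\mathbb E\|h_r\|^8\big)^{1/4}\le Ce^{-m/4}dm\le Cd .\qquad∎$$

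## C Proofs of the auxiliary lemmas

### C.1 Proof of Lemma 1

Integrating against the Cauchy density gives, for a fixed scalar $z$,
$$\mathbb EQ(z)=z,\qquad\mathbb EQ(z)^2=\omega(z):=\pi\big(|z|+|z|^3/3\big)\le C(1+z^4).$$
For a fixed vector $z$, each coordinate of $\sqrt d\,Oz$ has fourth moment at most $3\|z\|^4$. Hence $\mathbb E[\|Q_s(z)\|^2\mid z]\le Cs^2(1+\|z\|^4/s^4)$, which proves (i).

For (ii), the two quantizations are independent given $x$, so $\mathbb E[W\mid x]=xx^\top\alpha$ and
$$\mathbb E\big[\|W\|^2\mid x\big]\le\Big(\sum_j\omega(x_j)\Big)\Big(\langle x,\alpha\rangle^2+\sum_j\alpha_j^2\,\omega(x_j)\Big),$$
where $j$ runs over coordinates. The two factors have $L^2$ norms at most $Cd$ and $C\|\alpha\|^2$. Apply Cauchy–Schwarz. ∎

### C.2 Proof of Lemma 2

Let $e_j=\mathbb E\|\alpha_j-\alpha^*\|^2$. Projection is nonexpansive, so $e_{j+1}\le(1-2/j)e_j+A/j^2$. This gives $e_2\le A$. If $j\ge2$ and $e_j\le A/(j-1)$, then
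$$e_{j+1}\le\frac Aj\Big(\frac{j-2}{j-1}+\frac1j\Big)\le\frac Aj .\qquad∎$$

### C.3 Proof of Lemma 3

Let $\ell_z$ now be the likelihood of the whole transcript. Given the parameters, the scores of the messages are independent and centered. The transcript therefore has information $J=\sum_iJ_i$.

For a fixed vector $a$, the tangent field $u\mapsto\Pi_ua$ has divergence $-(p-1)\langle a,u\rangle$ on the sphere. Integration by parts gives
$$(p-1)\int\langle a,u\rangle\,\ell_z\,du=\int\langle\Pi_ua,\nabla_u\ell_z\rangle\,du .$$
Take $a=\widehat u(z)$, sum over $z$, and average over $V'$. By Cauchy–Schwarz,
$$(p-1)\,\mathbb E\langle\widehat u,u\rangle\le\big(\mathbb E\|\Pi_u\widehat u\|^2\big)^{1/2}J^{1/2}.$$
Let $e^2=\mathbb E\|\widehat u-u\|^2$. Then $\mathbb E\langle\widehat u,u\rangle\ge1-e$ and $\mathbb E\|\Pi_u\widehat u\|^2\le e^2$. Hence $e\ge(p-1)/(p-1+\sqrt J)$, which implies the claim. ∎

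### C.4 Proof of Lemma 4

*(i)* After a rotation, $T$ and $B$ vanish outside their first $2q$ rows. By (F3), the top $2q\times q$ block $A$ of $V$ has density proportional to $\det(I-A^\top A)^{(p-3q-1)/2}$ times the exponential of a linear function. On the convex set $\{\|A\|<1\}$,
$$-\log\det(I-A^\top A)=\|A\|_F^2+\sum_{l\ge2}\frac1l\operatorname{tr}\big((A^\top A)^l\big).$$
Each trace in the sum is a power of a Schatten norm and hence convex. Apply (F1) with $\lambda=p-3q-1$.

*(ii)* The uniform law is invariant under $V\mapsto e^{xA}V$ for antisymmetric $A$. Differentiating at $x=0$ gives, for smooth $f$,
$$\mathbb E\big[\langle\nabla f(V),AV\rangle+f(V)\langle T,AV\rangle\big]=0 .$$
Take $A=e_ie_l^\top-e_le_i^\top$ and $f(V)=V_{lj}$. The two terms become $\delta_{il}V_{lj}-V_{ij}$ and $(TV^\top-VT^\top)_{il}V_{lj}$. Summing over $l$ and using $V^\top V=I$ gives the $(i,j)$ entry of the identity.

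*(iii)* Let $\Delta$ be the difference of the two means. By (i),
$$\psi(T+B)-\psi(T)-\langle\nabla\psi(T),B\rangle\le\frac{\|B\|^2}{2(p-4)}.$$
The variational formula for relative entropy then gives $\langle B,\Delta\rangle\le\mathrm{KL}(\nu\|\mu_T)+\|B\|^2/(2(p-4))$. Take $B=(p-4)\Delta$. ∎

### C.5 Proof of Lemma 5

We follow the heat-flow method of [6, 9]. For a density $f$ on $SO(p)$, let $\operatorname{Ent}(f)=\int f\log f$. If $f$ is smooth and positive, define the antisymmetric matrix $\nabla f(O)$ by
$$\langle\nabla f(O),A\rangle=\frac{d}{dx}f(e^{xA}O)\Big|_{x=0}\qquad\text{for all antisymmetric }A,$$
and let $\mathcal I(f)=\int\|\nabla f\|_F^2/f$.

For $a\ne0$, let $\mathcal K=\{R\in SO(p):Ra=a\}$. The conditional expectation of $f$ given $O^\top a$ is
$$f_a(O)=\int_{\mathcal K}f(RO)\,dR .$$

Suppose first that $\|a\|=1$. The Lie algebra of $\mathcal K$ is $\mathfrak k=\{A:Aa=0\}$. Among antisymmetric matrices, the projection onto $\mathfrak k^\perp$ is $P_aA=(Aa)a^\top-a(Aa)^\top$, and $\|P_aA\|_F^2=2\|Aa\|^2$.

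Since $f_a$ is $\mathcal K$-invariant, $\nabla f_a\in\mathfrak k^\perp$. Moreover,
$$\langle\nabla f_a(O),A\rangle=\int_{\mathcal K}\langle\nabla f(RO),RAR^\top\rangle\,dR,$$
and conjugation by $R\in\mathcal K$ is an isometry of $\mathfrak k^\perp$. It follows that
$$\|\nabla f_a(O)\|_F\le\int_{\mathcal K}\|P_a\nabla f(RO)\|_F\,dR .$$
Apply Cauchy–Schwarz with weight $f(RO)$, integrate over $O$, and rescale $a$. For every $a\neq0$ this gives
$$\|a\|^2\,\mathcal I(f_a)\le2\int\frac{\|(\nabla f)a\|^2}{f}.$$
Averaging over $a$,
$$\mathbb E\big[\|a\|^2\mathcal I(f_a)\big]\le2\,\|\mathbb E\,aa^\top\|\ \mathcal I(f).\tag{13}$$

The heat semigroup $(\mathsf P_x)_{x\ge0}$ on $SO(p)$ commutes with left translations, so $(\mathsf P_xf)_a=\mathsf P_x(f_a)$. The group is compact and connected, so de Bruijn's identity $\operatorname{Ent}(f)=\int_0^\infty\mathcal I(\mathsf P_xf)\,dx$ holds for every bounded density. Integrating (13) along the semigroup gives, for such densities,
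$$\mathbb E\big[\|a\|^2\operatorname{Ent}(f_a)\big]\le2\,\|\mathbb E\,aa^\top\|\operatorname{Ent}(f).$$

Apply this to $f=\mathbf 1\{Z=z\}/\mathbb P(Z=z)$ and average over $z$ with weights $\mathbb P(Z=z)$. The average of $\operatorname{Ent}(f_a)$ is $\iota(a)$. The average of $\operatorname{Ent}(f)$ is the entropy of $Z$, which is at most $b\log2$. ∎
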